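\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1.} }
\newcommand{\eop}{\hfill$\square$\par\medskip}

\begin{document}

\title{\bf On the Recovery of the Source Term from the\\ Cost of Controlling a Front}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $E(c)$ be the least total mass of a control $\mu\geq 0$ for which the equation
$u_t=u_{xx}+f(u)-\mu$ has a traveling front with speed $c$. Here $f\in C^2$ is monostable
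or bistable, with simple zeros. We prove that the values of $E$ on $c\geq 0$ determine $f$
within each of two classes: the sources whose slope is largest at the unstable zero, and the
sources which are analytic near this zero. A monostable source in the first class, with
$f'(0)=1$, is already determined by the asymptotic series of $\ln E$ at the critical speed,
and also by the complete Brunet--Derrida series for the speed of a front with a small
cut-off. The proofs treat the traveling wave equation, at complex speeds, as a nonlinear
inverse scattering problem. For the harvesting cost, in contrast, the values on $c\geq0$ do
not determine $f$.
\end{abstract}

\section{Introduction}
\label{s:1}

The cost of slowing down a biological invasion, or of pushing it back, is the subject of a
series of recent papers \cite{BT1,BT2,B,BCS,BCS2,BZ}. In the model of Bressan, Chiri and
Salehi \cite{BCS}, the density $u\in[0,1]$ of a pest satisfies
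\begin{equation}\label{pde}
u_t~=~u_{xx}+f(u)-\mu ,
\end{equation}
where the measure $\mu\geq0$ describes the removal of individuals. A front $u=U(x-ct)$,
driven by a control which travels with it, solves
\begin{equation}\label{tw}
U''+cU'+f(U)~=~\mu,\qquad U(-\infty)=0,\quad U(+\infty)=1 .
\end{equation}
Let $c^*$ be the largest speed of an uncontrolled front. For $c>c^*$ the {\em effort} is
\begin{equation}\label{Edef}
E(c)~\doteq~\inf\big\{\mu(\R)\,;~\mu\geq0,~\hbox{(\ref{tw}) has a nondecreasing solution}\big\},
\end{equation}
and we set $E(c)=0$ for $c\leq c^*$. This is the value of problem (P1) in \cite{BCS}.

The program of \cite{BCS,BCS2} is to replace the parabolic equation by a moving set, whose
boundary is pushed inward with speed $c$ at a price per unit length given by an effort
function. The source $f$ enters this reduced model only through the effort. It is natural to
ask how much information is lost.
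\begin{itemize}
\item[{\bf (IP)}] {\it If two sources have the same effort function $E$, must they coincide?}
\end{itemize}
No profile is observed here. The data consist of one number for each speed, and this number
depends on $f$ in a nonlocal and nonlinear way.

Our sources $f\in C^2([0,1])$ satisfy $f(0)=f(1)=0$ and $f'(1)<0$, and are either monostable
or bistable:
\begin{itemize}
\item[{\bf (H1)}] {\it $f'(0)>0$ and $f>0$ on $]0,1[\,$. In this case we put $u^*=0$.}
\item[{\bf (H2)}] {\it $f'(0)<0$, $f$ has exactly one zero $u^*$ in $]0,1[\,$, and $f'(u^*)>0$.}
\end{itemize}
At the unstable state $u^*$ we shall need one of two further conditions:
\begin{itemize}
\item[{\bf (H3)}] {\it $f'(u)\leq f'(u^*)$ for all $u\in[0,1]$.}
\item[{\bf (H4)}] {\it $f$ is real analytic on some neighborhood of $u^*$ in $[0,1]$.}
\end{itemize}

Our main result, Theorem~\ref{t:main}, answers {\bf (IP)} as follows. {\it If two sources
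both satisfy {\bf (H3)}, or both satisfy {\bf (H4)}, and their efforts agree for $c\geq0$,
then the sources are equal.} For monostable sources, agreement on an arbitrarily short
interval above the critical speeds is enough.

\begin{remark}{\rm The concave sources of \cite{BCS} satisfy {\bf (H1)} and {\bf (H3)}.
Polynomial sources, such as the bistable cubic, satisfy {\bf (H4)}. Monostable sources in
this second class may have a pulled or a pushed critical front. Neither condition requires
more than $C^2$ regularity away from $u^*$.}
\end{remark}

The plan of the paper is the following. Section~\ref{s:2} expresses $E$ in terms of the
invariant manifolds of the traveling wave system, and extends these to complex speeds. In
Section~\ref{s:3} we study large complex speeds, and obtain an inequality which bounds the
difference between two sources by the difference between their manifolds. In
Section~\ref{s:4}, under {\bf (H1)} and {\bf (H3)}, we construct a reflection coefficient and
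show that it determines $f$.

Section~\ref{s:5} relates this coefficient to the behavior of $E$ as $c\downarrow c^*$. Under
{\bf (H1)} and {\bf (H3)}, with $f'(0)=1$, the asymptotic series of $\ln E$ turns out to
determine $f$, although $f$ is only $C^2$. This has a consequence outside control theory.
If the reaction is switched off for $u\leq\ve$, the front speed changes by about
$\pi^2/\ln^2\ve$, whatever the source. We show that the remaining terms of the expansion in
powers of $1/|\ln\ve|$ determine the source completely.

Section~\ref{s:6} deals with {\bf (H4)}. Section~\ref{s:7} contains the main theorem and an
application to a free boundary problem. It also shows that the theorem has no analogue for
the harvesting cost $\int d\mu/U$, which is problem (P2) in \cite{BCS}.

We do not know the answer to {\bf (IP)} for arbitrary $C^2$ sources. In particular, we do not
compare a source satisfying only {\bf (H3)} with one satisfying only {\bf (H4)}.

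The earlier work on effort functions that we know of concerns the direct problem. The optimal
profiles for (\ref{Edef}) were found in \cite{BCS}. For the harvesting cost, Bianchini and
Trifone \cite{BT1,BT2} proved that the effort is monotone and Lipschitz continuous in $f$,
and need not be convex in $c$. Nonlinearities have been recovered from other kinds of data,
such as time-dependent measurements \cite{PR,RC} or the scattering map of a dispersive
equation \cite{KMV}. The first correction to the cut-off speed was predicted in \cite{BD} and
proved in \cite{DPK}; further terms were computed in \cite{TNT}. The related leading
asymptotics for branching Brownian motion with absorption are in \cite{BBS,DS}.

Our theorem is a nonlinear counterpart of the Borg--Marchenko uniqueness theorem, for which
see \cite{S}. The inequality of Section~\ref{s:3} is modeled on the layer stripping method of
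\cite{SWG} for the Riccati equation of a linear scattering problem. The uniqueness argument
of Section~\ref{s:5} follows Watson's proof for asymptotic series \cite{H}.

\section{Traveling profiles and the effort function}
\label{s:2}

We begin with a source satisfying {\bf (H1)}, and recall some classical facts \cite{F} about
the system
\begin{equation}\label{sys}
U'=P,\qquad P'=-cP-f(U).
\end{equation}
For each $c\in\R$, a portion of the stable manifold of the saddle $(1,0)$ is a graph
$P=P(U,c)>0$ over $]0,1[\,$, which solves
\begin{equation}\label{PU}
\frac{dP}{dU}~=~-c-\frac{f(U)}{P},\qquad P(1,c)=0 .
\end{equation}
It extends continuously to $U=0$, and $P(0,c)=0$ if and only if $c\leq c^*$. Moreover
$c^*\leq-2\sqrt{f'(0)}$, with equality under {\bf (H3)}.

The scaling $(f,P,c)\mapsto(a^2f,aP,ac)$, $a>0$, preserves (\ref{PU}). We use it to normalize
$f'(0)=1$ whenever the following variables appear. Let $U(t)$, $t\in\R$, be the solution of
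$\dot U=-f(U)$ such that $e^tU(t)\to1$ as $t\to+\infty$. From now on $t$ denotes this
auxiliary variable. Put
\[
q(t)~\doteq~1-f'(U(t)).
\]
Since $\dot q=f''(U)f(U)$, we have
\begin{equation}\label{qb}
|q(t)|+|\dot q(t)|~\leq~C\min\{1,e^{-t}\},\qquad \int_\R|\dot q|\,dt<\infty .
\end{equation}
Condition {\bf (H3)} says that $q\geq0$. The function $q$ determines $f$, because
\begin{equation}\label{qf}
f(U(t))=\exp\Big(-t-\int_t^\infty q(\tau)\,d\tau\Big),\qquad U(t)=\int_t^\infty f(U(\tau))\,d\tau .
\end{equation}
In terms of $\sigma\doteq-c$ and $p\doteq P/f(U)$, equation (\ref{PU}) becomes
\begin{equation}\label{peq}
\dot p~=~\frac{Q(p)}{p}-q(t)\,p,\qquad Q(p)\doteq p^2-\sigma p+1 .
\end{equation}
The right hand side is holomorphic in $(p,\sigma)$ for $p\neq0$, whatever the regularity of $f$.

\begin{lemma}\label{l:p}
Let $m=-f'(1)$ and $\nu_0=\frac12(\sigma+\sqrt{\sigma^2+4m})$. There is an open set
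$\Sigma\subset\mathbb C$, containing $\R$ and the sector $|\arg\sigma|<\pi/4$, with the
following properties. For $\sigma\in\Sigma$, equation (\ref{peq}) has exactly one maximal
solution $p(t,\sigma)$ which tends to $1/\nu_0$ as $t\to-\infty$. The convergence is locally
uniform in $\sigma$, the domain of $p$ is open, and $p$ is holomorphic in $\sigma$. The
solution can cease to exist only by tending to $0$. For real $\sigma$ it equals $P/f(U)$.
\end{lemma}

\pf Let $\Sigma$ be the set where $\sigma^2+4m$ and $\nu_0^2$ have positive real part. It
contains $\R$ and the sector. The difference $d=p-1/\nu_0$ satisfies
\[
\dot d=-(m+\nu_0^2)d+G,\qquad G=\frac{\nu_0^3d^2}{1+\nu_0d}+\big(1+m-q(t)\big)\Big(d+\frac1{\nu_0}\Big),
\]
and $q(-\infty)=1+m$. If $t_0$ is sufficiently negative, the map
$d\mapsto\int_{-\infty}^te^{-(m+\nu_0^2)(t-\tau)}G\,d\tau$ is a contraction on a small ball
of continuous functions on $]-\infty,t_0]$ vanishing at $-\infty$, locally uniformly in
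$\sigma$. This gives existence, uniqueness and holomorphic dependence. Since
$\frac d{dt}p^2=2Q(p)-2qp^2$, the function $p^2$ is bounded and Lipschitz on bounded
intervals. Hence the solution can be continued unless $p\to0$. For real $\sigma$, the slope of
the stable manifold at $(1,0)$ is $-m/\nu_0$, so that $P/f(U)\to1/\nu_0$. \eop

\begin{lemma}\label{l:P}
The map $c\mapsto P(U,c)$ is real analytic, with positive derivative, on $\R$ if $0<U<1$, and
on $]c^*,\infty[$ if $U=0$. Moreover $P(0,c)\to0$ as $c\downarrow c^*$, and $P(0,c)/c\to1$ as
$c\to+\infty$.
\end{lemma}

\pf Analyticity for $U>0$ follows from Lemma~\ref{l:p}. If $c>c^*$, then (\ref{PU}) is regular
up to $U=0$, which gives analyticity there. Differentiating (\ref{PU}) we find
\[
\partial_cP(U,c)=\int_U^1\exp\Big(-\int_U^V\frac f{P^2}\Big)\,dV>0 .
\]
For $c\leq0$ we have $d(P^2)/dU\geq-2f$. Therefore
\begin{equation}\label{small}
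P(U,c)^2~\leq~P(U_0,c)^2+2\int_0^{U_0}f\qquad\hbox{for }0\leq U\leq U_0 .
\end{equation}
Letting first $c\downarrow c^*$ and then $U_0\to0$, we get the first limit. For $c>0$,
equation (\ref{PU}) gives $P\geq c(1-U)$, and in turn
$P(0,c)\leq c+c^{-1}\int_0^1f(U)(1-U)^{-1}dU$. \eop

A bistable source splits into two monostable ones,
\begin{equation}\label{halves}
f^+(v)\doteq\frac{f(u^*+(1-u^*)v)}{1-u^*},\qquad f^-(v)\doteq-\frac{f(u^*(1-v))}{u^*},
\end{equation}
which inherit {\bf (H3)} or {\bf (H4)} from $f$. Call $E^\pm$ their efforts. The next formula
is essentially \cite[Theorem~3.1]{BCS}. We include a proof, because we do not assume
concavity and the infimum in (\ref{Edef}) need not be attained.

\begin{proposition}\label{p:E}
Under {\bf (H1)} one has $E(c)=P(0,c)$. Under {\bf (H2)} one has
\begin{equation}\label{Ebi}
E(c)~=~(1-u^*)E^+(c)-u^*E^-(-c)\qquad\hbox{for }c\geq c^* .
\end{equation}
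\end{proposition}

\pf Let $P^+$ be the stable manifold of $(1,0)$ over $[u^*,1]$. In the bistable case let
$P^-$ be the unstable manifold of $(0,0)$ over $[0,u^*]$; in the monostable case put
$P^-(0)=0$. In view of the rescalings (\ref{halves}), both formulas assert that
$E(c)=P^+(u^*)-P^-(u^*)$. This difference vanishes at $c^*$ and, by Lemma~\ref{l:P}, is
positive for $c>c^*$.

Let $U$ be a nondecreasing solution of (\ref{tw}). On the intervals where $u^*<U<1$ and
$0<U<u^*$, respectively, the functions $W^\pm=U'-P^\pm(U)$ satisfy
\[
(W^\pm)'=\mu+\frac{f(U)}{P^\pm(U)}\,W^\pm .
\]
If $W^+>0$ at some point, then $W^+$ increases afterwards and $U$ reaches $1$ with positive
slope. This is impossible, since $U\leq1$ and $U'$ has no downward jumps. If $W^-(x_0)<0$,
then $W^-\leq W^-(x_0)$ to the left of $x_0$. This is impossible too, since $U'\geq0$ and
$P^-(0)=0$. Hence $f(U)\geq f(U)U'/P^\pm(U)$ on both intervals. We integrate (\ref{tw})
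between points tending to $\pm\infty$ at which $U'\to0$, and obtain
\[
\mu(\R)=c+\int_\R f(U)\,dx~\geq~c+\int_0^{u^*}\frac f{P^-}\,dU+\int_{u^*}^1\frac f{P^+}\,dU
~=~P^+(u^*)-P^-(u^*).
\]
In the monostable case, equality holds for a point mass which takes $(0,0)$ to $(0,P^+(0))$.
In the bistable case, follow $P^-$ up to $U=u^*-\ve$, jump to the stable manifold of $(1,0)$
by a point mass, and let $\ve\to0$. \eop

\section{Large complex speeds}
\label{s:3}

In Sections~\ref{s:3}--\ref{s:5} all sources satisfy {\bf (H1)} and $f'(0)=1$. We describe
complex speeds by a parameter $k$ with $\re k\geq0$, setting
\begin{equation}\label{kdef}
\kappa=1+k,\qquad\lambda=\kappa^{-1/2},\qquad\sigma=\lambda+\lambda^{-1}.
\end{equation}
The roots $\lambda,\lambda^{-1}$ of $Q$ lie in the sector $|\arg|<\pi/4$, hence so does
$\sigma$. The function $y(t,k)\doteq1-p(t,\sigma)/\lambda$ satisfies
\begin{equation}\label{yeq}
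\dot y~=~-\frac{y(k+y)}{1-y}+q(1-y)~=~-ky+q-qy-\frac{\kappa y^2}{1-y}.
\end{equation}

\begin{lemma}\label{l:large}
Let $\gamma_0=0$ if {\bf (H3)} holds, and $\gamma_0=4\sup|q|$ otherwise. There are constants
$K,C$ such that, in the region $\re k\geq\gamma_0$, $|k|\geq K$, the solution exists for all
$t\in\R$ and
\begin{equation}\label{ylarge}
|y(t,k)|\leq\frac C{|k|},\qquad\lim_{|k|\to\infty}k\,y(t,k)=q(t).
\end{equation}
If {\bf (H3)} holds, $\re k=1/2$ and $|k|\geq K$, then $|y(t,k)|\leq Ce^{-t/2}/|k|$.
\end{lemma}

\pf {\bf 1.} Put $b=1-q$. For large $|k|$, let $\nu$ be the root of $\nu^2-\sigma\nu+b=0$
which is close to $\sigma$, and let $\omega=\nu^2-b$. As functions of $q$, these satisfy
$\partial_q\ln\nu=1/\omega$ and $\partial_q\omega=3+2b/\omega$. At $q=0$ they equal
$\lambda^{-1}$ and $k$. Thus
\begin{equation}\label{nu}
\omega=k+q\big(3+O(|k|^{-1})\big),\qquad\lambda\nu=1+\frac qk\big(1+O(|k|^{-1})\big).
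\end{equation}
The function $z=1-\nu p$ tends to $0$ as $t\to-\infty$, and
\[
\dot z=-z\,\frac{\omega+bz}{1-z}-\frac{\dot q}{\omega}(1-z).
\]
To remove the large quadratic term, set $\zeta=z(1+z/k)^{-\kappa}$. Then
$\dot\zeta=-(k+qA)\zeta-B\dot q/k$, where
\[
qA=\frac{k}{k+z}(\omega-k-qz),\qquad B=\frac k\omega(1-z)^2\Big(1+\frac zk\Big)^{-\kappa-1}.
\]
By (\ref{nu}), $A-3$ and $B-1$ are $O(|z|+|k|^{-1})$.

\step2 As long as $|z|$ stays below a small constant, and $|k|$ is large, we have
$|A-3|\leq1$, $|B|\leq2$ and $|z|\leq2|\zeta|$. In particular
$\re(k+qA)\geq\re k-\gamma_0\geq0$. It follows that
\begin{equation}\label{duh}
k\zeta(t)=-\int_{-\infty}^te^{-k(t-\tau)}\exp\Big(-\int_\tau^tqA\Big)B(\tau)\,\dot q(\tau)\,d\tau ,
\end{equation}
\[
|z(t)|\leq\frac4{|k|}\int_{-\infty}^te^{-(\re k-\gamma_0)(t-\tau)}|\dot q(\tau)|\,d\tau .
\]
For large $|k|$ this keeps $|z|$ below the chosen constant for all $t$. Since
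$y=(\lambda\nu-1+z)/(\lambda\nu)$, both bounds on $y$ follow from (\ref{qb}) and (\ref{nu}).

\step3 It remains to show that $k\zeta(t)\to0$. In (\ref{duh}), the range $\tau<-S$
contributes at most $2\int_{-\infty}^{-S}|\dot q|$. On $[-S,t]$ we can replace $A,B$ by $3,1$,
with an error $O(|k|^{-1})$. What is left is the Laplace transform of a fixed integrable
function. By the Riemann--Lebesgue lemma it tends to zero as $|k|\to\infty$ in $\re k\geq0$.
\eop

We now compare two sources. Quantities associated with $f_j$ carry the index $j=1,2$.

\begin{lemma}\label{l:strip}
Let $\gamma>0$. Assume that $y_1,y_2$ exist and satisfy (\ref{ylarge}) for all $t\in\R$ and
$\re k\geq\gamma$, and that $|1-y_j|$ is uniformly positive for $t\in\R$, $\re k=\gamma$. Define
\[
J(t)=\frac{e^{2\gamma t}}{2\pi}\int_\R|y_1-y_2|^2(t,\gamma+i\beta)\,d\beta,\qquad
M(t)=\sum_{j=1,2}\,\sup_{\re k=\gamma}|k\,y_j(t,k)| .
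\]
Then there is a constant $C$ such that, for all $t\leq T$,
\begin{equation}\label{strip}
J(t)+\frac12\int_t^Te^{2\gamma\tau}|q_1-q_2|^2\,d\tau~\leq~J(T)\exp\Big(C\int_t^TM\,d\tau\Big).
\end{equation}
\end{lemma}

\pf Put $w=y_1-y_2$ and $d=q_1-q_2$. By (\ref{yeq}),
\[
\dot w=-kw+d-d\,y_2-aw,\qquad a=q_1+\kappa\,\frac{y_1+y_2-y_1y_2}{(1-y_1)(1-y_2)} .
\]
The function $M$ is bounded, and $|q_1|\leq M$ by (\ref{ylarge}). Hence $|a|\leq CM$ on the
line $k=\gamma+i\beta$. On this line we thus have
\begin{equation}\label{w2}
e^{-2\gamma t}\frac{\partial}{\partial t}\big(e^{2\gamma t}|w|^2\big)~\geq~2d\,\re w-2|d|\,|y_2|\,|w|-CM|w|^2 .
\end{equation}
The first term on the right has a favorable sign after integration. Indeed, Cauchy's theorem
and (\ref{ylarge}) give
\[
\int_{-n}^nw(t,\gamma+i\beta)\,d\beta=\int_{-\pi/2}^{\pi/2}w(t,\gamma+ne^{i\theta})\,ne^{i\theta}\,d\theta
~\longrightarrow~\pi d(t)
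\]
as $n\to\infty$, boundedly in $t$. For the second term, using the norm of $L^2(d\beta/2\pi)$,
\[
2|d|\,\|y_2\|\,\|w\|\leq\tfrac12d^2+2\|y_2\|^2\|w\|^2\leq\tfrac12d^2+CM\|w\|^2 .
\]
Multiply (\ref{w2}) by $e^{2\gamma t}/2\pi$, integrate over $[t,T]\times[-n,n]$ and let
$n\to\infty$. This shows that the left hand side of (\ref{strip}) is at most
$J(T)+C\int_t^TMJ\,d\tau$. Gronwall's lemma completes the proof. \eop

\begin{proposition}\label{p:germ}
If $f_1=f_2$ near $u=0$, and $E_1=E_2>0$ on an open interval, then $f_1=f_2$ on $[0,1]$.
\end{proposition}

\pf Choose $T$ so large that $U_1(T)=U_2(T)\doteq U_0$ and $f_1=f_2$ on $[0,U_0]$. For $c$ in
the given interval, $P_1$ and $P_2$ solve the same regular Cauchy problem on $[0,U_0]$. Thus
$P_1(U_0,c)=P_2(U_0,c)$, and by Lemma~\ref{l:P} this holds for all real $c$. For large
$\gamma$, Lemma~\ref{l:large} provides the assumptions of Lemma~\ref{l:strip}. The
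holomorphic functions $y_j(T,\cdot)$ agree for real $k$, hence on the half plane
$\re k\geq\gamma$. So $J(T)=0$, and (\ref{strip}) gives $q_1=q_2$ for $t\leq T$. The same is
true for $t\geq T$, and we conclude by (\ref{qf}). \eop

\section{A reflection coefficient}
\label{s:4}

If $f$ is not known near the origin, we must let $T\to\infty$ in (\ref{strip}). In view of
(\ref{qb}) we shall take $\gamma=1/2$. We therefore have to show that, also for moderate
values of $k$, the solution never meets the singularity $p=0$. This is where {\bf (H3)} is
needed.

\begin{proposition}\label{p:global}
Under {\bf (H3)}, the solution exists for all $t\in\R$ and $\re k\geq0$. Moreover
\begin{equation}\label{glob}
|y|\leq C,\qquad|k+y|\geq\frac{|k|}2,\qquad\lambda^{-1}-p~\notin~]-\infty,0] .
\end{equation}
\end{proposition}

In the proof, and afterwards, we use the functions
\begin{equation}\label{rdef}
\ell\doteq\ln(\lambda^{-1}-p)+\ln\lambda,\qquad r\doteq y\,e^{-\kappa\ell},
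\end{equation}
with principal logarithms. Note that $e^\ell=(k+y)/\kappa$ and $Q(p)=\lambda^2y(k+y)$. As a
function of $p$, $r$ satisfies
\begin{equation}\label{dr}
r(0)=1,\qquad\frac{dr}{dp}=-\frac{kp}{Q(p)}\,r .
\end{equation}

\pf {\bf 1.} For real $k\geq0$ the solution is global and $p>0$. We have
$p(-\infty)<1/\sigma<\lambda$, so that $y(-\infty)>0$. Since $q\geq0$, (\ref{yeq}) shows that
$0<y<1$ for all $t$.

If $\im k>0$, then $\lambda^{-1}$, $\sigma$ and $\nu_0$ have positive imaginary part. Thus
$\im p(-\infty)<0$. Since
\[
\frac d{dt}\im p=\big(1-q-|p|^{-2}\big)\im p-\im\sigma ,
\]
we have $\im p<0$ as long as the solution exists. The case $\im k<0$ follows by conjugation.
This proves the last assertion in (\ref{glob}), wherever $p$ is defined.

\step2 Let $k=i\beta$ with $\beta>0$. Consider the quadrant of points $p=\rho e^{-i\theta}$,
$\rho\geq0$, $0\leq\theta\leq\pi/2$. On it define $h(p)=\beta^{-1}\ln|r|$, with
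$h(\lambda)=-\infty$. By (\ref{dr}), $h(0)=0$ and $dh=\im(p\,dp/Q)$. Hence
\begin{equation}\label{radial}
\rho\,\partial_\rho h=\im\frac{p^2}{Q}=-\frac{\rho^2N}{|Q|^2},\qquad
N\doteq\sin2\theta-\rho\,\im(\sigma e^{i\theta}).
\end{equation}
Because $0<\arg\sigma<\pi/4$, the function $N$ is strictly decreasing in $\rho$, and the set
$\{N\geq0\}$ is bounded. On the two edges of the quadrant, away from the origin, $N<0$ and
therefore $h>0$.

If $p\neq\lambda$ and $N(p)\geq0$, then $N>N(p)$ inside the segment from $0$ to $p$. This
segment avoids $\lambda$, where $N=0$. Integrating (\ref{radial}) along it, for $p\neq0$ we get
\begin{equation}\label{hneg}
h(p)<0,\qquad\rho^2N(p)\leq C|h(p)| .
\end{equation}
The point $p(-\infty)$ lies in the open quadrant, and there $Q/p^2=q(-\infty)>0$. So $N=0$ at
this point, and the solution starts in the open set $D=\{h<0\}$. By (\ref{peq}),
\[
\frac d{dt}h(p(t))=\im\Big(1-\frac{q\,p^2}Q\Big)=q(t)\,\frac{\rho^2N}{|Q|^2}.
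\]
Where $N\leq0$ this is nonpositive, because $q\geq0$. On the set $\{h\geq-1\}$, $|Q|$ is
uniformly positive. By (\ref{hneg}) we conclude that $\dot h\leq C|h|$ whenever $-1\leq h<0$.
Thus $h$ cannot reach $0$ in finite time. The solution is therefore global, and remains in $D$.

\step3 We next find bounds on the imaginary axis which do not depend on $\beta$. First,
\[
|k+y|=|\lambda^{-1}|\,|\lambda^{-1}-p|\geq\re(\lambda^{-1})\,\im(\lambda^{-1})=\beta/2 .
\]
Second, by (\ref{rdef}),
\[
h=\frac1\beta\ln\Big|\frac{\kappa y}{k+y}\Big|+\im\ell~\geq~-\frac1{|y|}+\arg(\lambda^{-1}-p)-\frac\pi4 .
\]
As $p\to\infty$ in the quadrant, the right hand side has lower limit at least $\pi/4$,
uniformly for $0<\beta\leq K$. Hence $y$ is uniformly bounded for these $\beta$. Negative
$\beta$ are covered by conjugation.

\step4 Take $K$ so large that Lemma~\ref{l:large} gives global existence and
$|y|\leq\frac12\leq\frac12|k|$ for $|k|\geq K$. Let ${\cal G}$ be the half disc $\re k\geq0$,
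$|k|\leq K$. The solution is global for every $k\in\partial{\cal G}$. By Lemma~\ref{l:p}, it
exists for all $k\in{\cal G}$ when $t$ is sufficiently negative. As long as this remains
true, the maximum principle bounds $p$ and $1/p$ on ${\cal G}$ by their values on
$\partial{\cal G}$. These values are bounded on bounded intervals of $t$. So the solution is
global for every $k\in{\cal G}$. Finally, $k+y\neq0$ by step {\bf 1}. The maximum principle,
applied to $y$ and to $k/(k+y)$, yields (\ref{glob}). \eop

By (\ref{peq}) and (\ref{dr}), along the solution one has
\[
\frac d{dt}\big(e^{kt}r\big)=e^{kt}q(t)\,\frac{k(1-y)^2}{k+y}\,e^{-\kappa\ell}.
\]
Let $k\neq0$ range over a bounded part of the strip $0\leq\re k\leq3/4$. Since $\im\ell$ is
bounded, (\ref{glob}) gives $|e^{-\kappa\ell}|\leq C|k|^{-2}$ and $|e^{\kappa\ell}|\leq C$.
Therefore the {\em reflection coefficient}
\[
R(k)~\doteq~\lim_{t\to+\infty}e^{kt}r(t,k)
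\]
exists and is holomorphic for $0<\re k<3/4$. On bounded parts of this strip,
\begin{equation}\label{Rerr}
\big|R(k)-e^{kt}r(t,k)\big|\leq C|k|^{-2}e^{-t/4}\qquad\hbox{for }t\geq0 .
\end{equation}

\begin{proposition}\label{p:R}
If $f_1,f_2$ satisfy {\bf (H3)} and $R_1=R_2$, then $f_1=f_2$.
\end{proposition}

\pf Consider the line $\re k=1/2$. We use $y=re^{\kappa\ell}$ and (\ref{Rerr}) for
$|k|\leq K$, and Lemma~\ref{l:large} for $|k|\geq K$. This gives
\begin{equation}\label{decay}
|y_j(t,k)|\leq Ce^{-t/2}/|k|\qquad\hbox{for }t\geq0 .
\end{equation}
For $|k|\leq K$ the function $1-y_j$ never vanishes, and has nonzero uniform limits as
$t\to\pm\infty$. Hence Lemma~\ref{l:strip} applies with $\gamma=1/2$, and $M$ is integrable at
$+\infty$. As $t\to+\infty$ we have $p_j\to\lambda$, so that $\ell_1$ and $\ell_2$ have the
same limit. Since $R_1=R_2$, it follows that $e^{kt}(y_1-y_2)\to0$. By (\ref{decay}) and
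dominated convergence, $J(T)\to0$ as $T\to\infty$. Now (\ref{strip}) gives $q_1=q_2$, and
(\ref{qf}) gives $f_1=f_2$. \eop

\section{The minimum cost near the critical speed}
\label{s:5}

In this section {\bf (H3)} holds, so that $c^*=-2$. The effort is positive for $\sigma<2$,
while real $k>0$ correspond to $\sigma>2$. To pass from one side to the other we use
\begin{equation}\label{Theta}
\Psi(p)\doteq\int_0^p\frac{x\,dx}{Q(x)},\qquad\Theta_t(\sigma)\doteq\Psi(p(t,\sigma))-t,\qquad
\partial_t\Theta_t=-\frac{q\,p^2}{Q(p)} .
\end{equation}
These are well defined for all real $\sigma>0$, since $p<\lambda$ when $\sigma\geq2$. By
(\ref{dr}),
\begin{equation}\label{rTheta}
e^{kt}r(t,k)=e^{-k\Theta_t(\sigma)}\qquad\hbox{for real }k>0 .
\end{equation}
On the other side, let $\sigma=2\cos\vp$ with $0<\vp<\pi/2$. Then $Q(p)\geq p^2\sin^2\vp$.
Moreover $e^{-t}p\to E(c)$ as $t\to\infty$, and $\Psi(p)-\ln p\to(\pi-\vp)\cot\vp$ as
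$p\to\infty$. Hence $\Theta_t$ has a limit $\Theta_\infty$, and
\begin{equation}\label{ETheta}
\Theta_\infty=\ln E(c)+(\pi-\vp)\cot\vp,\qquad|\Theta_\infty-\Theta_t|\leq\frac{Ce^{-t}}{\sin^2\vp}.
\end{equation}

\begin{lemma}\label{l:disc}
There are an integer $T_0$ and constants $\delta,C>0$ such that, for $T\geq T_0$, the function
$\Theta_T$ extends holomorphically to the disc $B_T=\{|\sigma-2|\leq\delta/T^2\}$. On this
disc, $|\Theta_T|\leq C$ and $|\Theta_T-\Theta_t|\leq Ce^{-t/2}$ for $T_0\leq t\leq T$.
\end{lemma}

\pf Let $p_0=1-y_0$ be the solution for $\sigma=2$. In this case
$\Theta_t=y_0^{-1}-1+\ln y_0-t$. Since $\Theta_t$ is nonincreasing, $y_0^{-1}\leq C(1+t)$ for
$t\geq0$. By (\ref{Theta}) and (\ref{qb}), $\Theta_t$ then converges. Therefore
$t\,y_0(t)\to1$.

For complex $\sigma$ near $2$, the difference $d=p-p_0$ satisfies
\[
\dot d=\Big(1-q-\frac1{pp_0}\Big)d+2-\sigma .
\]
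Fix $T_0$ large. If $t\geq T_0$ and $|d|\leq y_0/2$, then $1/(pp_0)=1+2y_0-d+O(y_0^2)$ has real
part at least $1$. Thus $|d|$ grows at a rate at most $|\sigma-2|$. In addition,
$|d(T_0)|\leq C|\sigma-2|$. For $\sigma\in B_T$ and $T_0\leq t\leq T$ we obtain
$|d(t)|\leq Ct|\sigma-2|\leq C\delta/t$. If $\delta$ is small, the condition $|d|\leq y_0/2$
therefore persists up to $t=T$. Furthermore,
\[
|Q(p)|=|(1-p)^2+(2-\sigma)p|\geq\frac{y_0^2}4-\frac{2\delta}{t^2}\geq\frac1{Ct^2}.
\]
The function $\Theta_{T_0}$ is holomorphic near $\sigma=2$, because $p_0(T_0)<1$. The formula
$\Theta_T=\Theta_{T_0}-\int_{T_0}^Tqp^2Q(p)^{-1}dt$, whose integrand is $O(t^2e^{-t})$, gives
all the conclusions. \eop

\begin{theorem}\label{t:series}
Let $f$ satisfy {\bf (H1)} and {\bf (H3)}, with $f'(0)=1$, and write $c=-2\cos\vp$. There are
real numbers $a_0,a_1,\ldots$ such that, for every $N$, as $c\downarrow-2$ one has
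\begin{equation}\label{series}
\ln E(c)=-(\pi-\vp)\cot\vp+\sum_{n<N}a_n(c+2)^n+O\big((c+2)^N\big).
\end{equation}
Two such sources with the same sequence $(a_n)$ coincide.
\end{theorem}

\pf {\bf 1.} Put $s=c+2=2-\sigma$. Let $g_{T_0}=\Theta_{T_0}$, and
$g_j=\Theta_j-\Theta_{j-1}$ for integers $j>T_0$. By Lemma~\ref{l:disc} and Cauchy's
estimates,
\begin{equation}\label{gjn}
g_j=\sum_{n\geq0}g_{j,n}s^n,\qquad|g_{j,n}|\leq Ce^{-j/2}(j^2/\delta)^n .
\end{equation}
Define $a_n=\sum_jg_{j,n}$. Given a small $s>0$, let $T$ be the largest integer such that
$T^2s\leq\delta/2$. Then
\[
\Theta_\infty-\sum_{n<N}a_ns^n=(\Theta_\infty-\Theta_T)+\sum_{j\leq T}\sum_{n\geq N}g_{j,n}s^n
-\sum_{j>T}\sum_{n<N}g_{j,n}s^n .
\]
The middle term is bounded by $C\sum_je^{-j/2}(j^2s/\delta)^N=O(s^N)$. The other two are
$O(e^{-T/4})$, by (\ref{ETheta}) and (\ref{gjn}). This proves (\ref{series}).

\step2 Let $f_1,f_2$ have the same coefficients. Choose $T_0,\delta$ valid for both, and let
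$g_{j,n}$ now denote the differences of the corresponding numbers. Then (\ref{gjn}) still
holds, and $\sum_jg_{j,n}=0$ for each $n$. For an integer $T\geq T_0$, write
\[
\Theta_{1,T}-\Theta_{2,T}=\sum_{n\geq0}d_ns^n,\qquad d_n=\sum_{j\leq T}g_{j,n}=-\sum_{j>T}g_{j,n}.
\]
The first expression gives $|d_n|\leq C(T^2/\delta)^n$ for all $n$. If $n\leq T/8$ and $j>T$,
then $(j/T)^{2n}\leq e^{(j-T)/4}$. For these $n$ the second expression gives
$|d_n|\leq Ce^{-T/2}(T^2/\delta)^n$. Consequently
\begin{equation}\label{flat}
|\Theta_{1,T}-\Theta_{2,T}|\leq C\,2^{-T/8}\qquad\hbox{for all complex $s$ with }|s|\leq\frac\delta{2T^2}.
\end{equation}

\step3 By (\ref{kdef}), $|\sigma-2|\leq|k|^2$. Hence, by analytic continuation, the identity
(\ref{rTheta}) at $t=T$ holds on the half disc $\re k>0$, $|k|<\sqrt\delta/T$. Given a small
$k$ with $\re k>0$, choose $T=\lfloor\sqrt{\delta/2}\,/|k|\rfloor$. From (\ref{Rerr}) and
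(\ref{flat}) we obtain, for some $\eta>0$,
\[
|R_1(k)-R_2(k)|\leq C|k|^{-2}e^{-T/4}+C\,2^{-T/8}\leq Ce^{-\eta/|k|}.
\]
Thus $\Phi(w)=(R_1-R_2)(1/w)$ is holomorphic on a half plane $\re w\geq w_0$, and
$|\Phi(w)|\leq Ce^{-\eta|w|}$. A bounded holomorphic function on this half plane which does not
vanish identically satisfies
\[
\int_\R\frac{\ln|\Phi(w_0+i\beta)|}{1+\beta^2}\,d\beta>-\infty
\]
(see \cite[Chapter~II]{G}). Therefore $\Phi\equiv0$. It follows that $R_1=R_2$ on the whole
strip, and Proposition~\ref{p:R} applies. \eop

Next, replace $f$ by the source which equals $f(u)$ for $u>\ve$ and vanishes for $u\leq\ve$.
By \cite[Theorem~1.1]{TNT}, the uncontrolled equation then has a unique front. In our
orientation its speed satisfies $-2<c_\ve<0$, and $c_\ve\to-2$ as $\ve\to0$.

\begin{corollary}\label{c:BD}
Let $f$ satisfy {\bf (H1)} and {\bf (H3)}, with $f'(0)=1$. As $\ve\to0$, the cut-off speed has
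a complete asymptotic expansion
\[
c_\ve~\sim~-2+\frac{\pi^2}{\ln^2\ve}+\sum_{n\geq3}\frac{b_n}{|\ln\ve|^n}.
\]
Two such sources with the same sequence $(b_n)$ coincide.
\end{corollary}

\pf Write $-c_\ve=\sigma=2\cos\vp$. Along the cut-off front, $P=\sigma U$ for $U\leq\ve$.
Hence $P(\ve,c_\ve)=\sigma\ve$. If $U(t_\ve)=\ve$, then $t_\ve=|\ln\ve|+O(\ve)$ and
$p(t_\ve)=\sigma+O(\ve)$. For small $\ve$ and $t\geq t_\ve$, the right hand side of
(\ref{peq}) is positive at $p=3/2$. So $p\geq3/2$ and $p^2/Q(p)\leq9$ for $t\geq t_\ve$, which
implies $\Theta_\infty-\Theta_{t_\ve}=O(\ve)$. Since $\Psi(\sigma)=(\pi-2\vp)\cot\vp$, we find
\[
|\ln\ve|=(\pi-2\vp)\cot\vp-\Theta_\infty+O(\ve),\qquad
\Theta_\infty\sim\sum_{n\geq0}a_n(2-2\cos\vp)^n .
\]
In particular $\ve=O(\vp^N)$ for every $N$, and $1/|\ln\ve|$ has an asymptotic power series in
$\vp$ beginning with $\vp/\pi$. Inverting it, we obtain the series of $\vp$, and then that of
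$c_\ve$. Each of these operations on formal series can be reversed, since $\vp>0$. Thus
$(b_n)$ determines $(a_n)$, and Theorem~\ref{t:series} applies. \eop

\section{Sources which are analytic near the unstable state}
\label{s:6}

Without {\bf (H3)}, the invariant region of Section~\ref{s:4} is not available. Under
{\bf (H4)}, however, the Taylor series of $f$ at the origin can be identified from the
singularity of $E$ at $c^*$. In this section $f'(0)$ is not normalized. We put $s=c-c^*$, and
call
\[
\lambda_\pm=\tfrac12\Big(\sigma\pm\sqrt{\sigma^2-4f'(0)}\Big)
\]
the eigenvalues of (\ref{sys}) at the origin. At $c=c^*$ both are positive.

We use the Poincar\'e--Dulac theorem with parameters \cite{A,Br}. It provides real analytic
coordinates $(\widetilde U,\widetilde P)=(U,P)+O(U^2+P^2)$ near the origin, depending
analytically on $c$ near $c^*$, in which (\ref{sys}) reduces to its linear part plus the
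monomials that are resonant at $c=c^*$. Explicitly, the functions
$\xi=\widetilde P-\lambda_-\widetilde U$ and $\eta=\widetilde P-\lambda_+\widetilde U$ satisfy
\begin{equation}\label{PD}
\xi'=\lambda_+\xi+\gamma(c)\,\eta^N,\qquad\eta'=\lambda_-\eta .
\end{equation}
The nonlinear term is present only in the resonant case, where $\lambda_+=N\lambda_-$ at
$c=c^*$ for some integer $N\geq2$.

\begin{proposition}\label{p:an}
If $f_1,f_2$ satisfy {\bf (H1)} and {\bf (H4)}, and $E_1=E_2$, then $f_1=f_2$ near $u=0$.
\end{proposition}

\pf In the first four steps we consider a single source. Throughout, $s>0$ is small.

\step1 Put $\hat\xi=\xi+\gamma\eta^N/(\lambda_+-N\lambda_-)$ in the resonant case, and
$\hat\xi=\xi$ otherwise. The denominator has a simple zero at $s=0$. Since
$\hat\xi'=\lambda_+\hat\xi$, the function
\begin{equation}\label{I}
I\doteq\frac{\lambda_+\ln\eta-\lambda_-\ln\hat\xi}{\lambda_+-\lambda_-}
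\end{equation}
is a first integral. At the point $(U,P)=(0,sz)$ it has the form
\begin{equation}\label{Lambda}
I=\ln(sz)+\Lambda(z,s),\qquad\Lambda\hbox{ holomorphic near }(0,0),\qquad\Lambda(0,s)=0 .
\end{equation}
The factor $s$ compensates for the pole of $\hat\xi$. If there is no resonance, $\Lambda$ is
even holomorphic in $(sz,s)$, so that only $sz$ and $s$ need to be small. This includes the
case where the eigenvalues coincide at $c^*$, because (\ref{I}) is then a symmetric function
of $\lambda_\pm$, with a removable singularity at $\lambda_+=\lambda_-$.

Fix a small $U_0>0$. By (\ref{small}), the arc of trajectory from $(0,E(c))$ to
$Z(c)\doteq(U_0,P(U_0,c))$ remains in the domain of our coordinates. By Lemma~\ref{l:P}, $Z$
is analytic at $c^*$. Since $P(U_0,c^*)\leq|c^*|U_0$, we have $\widetilde U>0$ at $Z(c^*)$.
We now compute $I$ at the point $Z(c)$.

\step2 Assume that $c^*=-2\sqrt{f'(0)}$, and write $c=c^*\cos\vp$. Then
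$\lambda_\pm=\sqrt{f'(0)}\,e^{\pm i\vp}$ and
\[
I=\ln|\xi|-\cot\vp\cdot\arg\xi .
\]
The arc lies in the first quadrant, so $\xi$ is never real and negative along it, and the
principal argument can be used. At $Z(c)$,
\[
\xi=\sqrt{f'(0)}\;\widetilde U\cdot\big(w-\cos\vp+i\sin\vp\big),\qquad
w\doteq\frac{\widetilde P}{\sqrt{f'(0)}\;\widetilde U}.
\]
The functions $\widetilde U$, $w$, $\cos\vp$ and $\sin^2\vp$ are analytic in $c$, and the last
one has a simple zero at $c^*$. So, if $g$ is analytic at $c^*$, the same is true of
$\cot\vp\cdot\arctan(g\sin\vp)$. There are three possibilities.
\begin{itemize}
\item If $w(c^*)>1$, then $I$ stays bounded. This contradicts (\ref{Lambda}), because
$E(c)\to0$.
\item If $w(c^*)<1$, then $\arg\xi=\pi-\arctan\frac{\sin\vp}{\cos\vp-w}$. Hence
$I+\pi\cot\vp$ is analytic at $c^*$.
\item If $w(c^*)=1$, then $w-\cos\vp=g\sin^2\vp$ with $g$ analytic, and
$\arg\xi=\frac\pi2-\arctan(g\sin\vp)$. Hence $I+\frac\pi2\cot\vp-\frac12\ln s$ is analytic at
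$c^*$.
\end{itemize}
In the last two cases, (\ref{Lambda}) shows that $E=o(s)$.

\step3 Assume that $c^*<-2\sqrt{f'(0)}$, so that $\lambda_-<\lambda_+$ are real and analytic
at $c^*$. For $c>c^*$ we have $\eta>0$ at $(0,E(c))$, hence also at $Z(c)$. Suppose that
$\eta>0$ at $Z(c^*)$. By (\ref{PD}), the critical front would then satisfy $\xi=o(\eta)$ as
$x\to-\infty$. This forces $U<0$, which is absurd. Thus $\eta=0$, and consequently $\xi>0$, at
$Z(c^*)$.

The curve $\eta=0$ is an analytic graph $P=\widehat P(U,c)=\lambda_+U+O(U^2)$. Since
$d\lambda_+/dc<0$, for small $U_0$ we have
$\partial_c\widehat P(U_0,c^*)<0<\partial_cP(U_0,c^*)$. So $\eta(Z(c))$ has a simple zero at
$c^*$. It follows that $\hat\xi(Z(c))$ is analytic and positive, also in the resonant case.
Therefore $I-\chi(c)\ln s$ is analytic at $c^*$, where
\begin{equation}\label{chi}
\chi(c)\doteq\frac{\lambda_+}{\lambda_+-\lambda_-}=\frac12+\frac{|c|}{2\sqrt{c^2-4f'(0)}}.
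\end{equation}
The length of the $x$-interval needed to go from $(0,E(c))$ to $Z(c)$ tends to infinity as
$s\to0$. By the second equation in (\ref{PD}), we again have $E=o(s)$.

\step4 In all cases we have shown that $E/s\to0$ and
\begin{equation}\label{master}
\ln E+\Lambda(E/s,s)=S(s)+A(s),
\end{equation}
where $A$ is analytic at $0$ and $S$ is one of the functions
\[
-\pi\cot\vp,\qquad-\frac\pi2\cot\vp+\frac12\ln s,\qquad\chi(c)\ln s .
\]
We claim that {\it if $G$ is holomorphic near $(0,0)$ and $G(E/s,s)=0$ for all small $s>0$,
then $G\equiv0$.}

If not, by Puiseux's theorem the continuous positive function $E/s$ is a convergent power
series in $s^{1/n}$, for some $n$. By (\ref{master}), so is $S(s)-\alpha\ln s$, for some
constant $\alpha$. For the first two choices of $S$, this is impossible because $\cot\vp$
grows like $s^{-1/2}$. For the third, $\chi$ is analytic and not constant. Hence
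$(\chi-\alpha)\ln s$ is asymptotic to a nonzero multiple of $s^j\ln s$, for some integer
$j\geq0$. No power series in $s^{1/n}$ behaves in this way.

\step5 Now let $E_1=E_2$. The critical speeds agree, and the growth of $\ln E$ as $s\to0$
shows that the same case occurs for both sources. In the first two cases
$f_j'(0)=(c^*)^2/4$. In the third, $f_j'(0)$ is determined by (\ref{chi}) and
$\chi(c^*)=\lim\ln E/\ln s$. Thus $f_1'(0)=f_2'(0)$ and $S_1=S_2$. The claim of step {\bf 4}
gives $\Lambda_1-\Lambda_2\equiv A_1-A_2$. Taking $z=0$ we get $A_1=A_2$, and so
$\Lambda_1\equiv\Lambda_2$.

\step6 Suppose that $f_1-f_2=\alpha U^n+O(U^{n+1})$, with $\alpha\neq0$ and $n\geq2$. Fix a
small $s>0$, so that the eigenvalues are distinct and nonresonant. Let
$L=P\partial_U+(\sigma P-f'(0)U)\partial_P$. Subtracting the equations
$\hat\xi_j'=\lambda_+\hat\xi_j$, and likewise those for $\eta_j$, we obtain
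\[
\hat\xi_1-\hat\xi_2=\alpha(L-\lambda_+)^{-1}U^n,\qquad\eta_1-\eta_2=\alpha(L-\lambda_-)^{-1}U^n,
\]
up to terms of degree greater than $n$. Put $\Delta=\lambda_+-\lambda_-$ and
$x_j=(n-1)\lambda_-+j\Delta$. In the expansion
\[
U^n=(-\Delta)^{-n}\sum_{j=0}^n(-1)^j\binom nj(P-\lambda_-U)^j(P-\lambda_+U)^{n-j},
\]
the operators $L-\lambda_-$ and $L-\lambda_+$ multiply the $j$-th term by the nonzero numbers
$x_j$ and $x_{j-1}$, respectively. Recall the identity
\[
\sum_{j=0}^n\binom nj\frac{(-1)^j}{x+j\Delta}=\frac{n!\,\Delta^n}{x(x+\Delta)\cdots(x+n\Delta)},
\]
and observe that $\lambda_+x_{-1}-\lambda_-x_n=-\sigma\Delta$. At the point $(0,P)$, up to an
error $O(P^n)$, formula (\ref{I}) then gives
\[
I_1-I_2=\frac{\alpha(-1)^nn!}{\Delta}\Big(\frac{\lambda_+}{x_0\cdots x_n}-\frac{\lambda_-}{x_{-1}\cdots x_{n-1}}\Big)P^{n-1}
=\frac{\alpha(-1)^{n+1}n!\,\sigma}{x_{-1}x_0\cdots x_n}\,P^{n-1}.
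\]
The coefficient is not zero, contradicting $\Lambda_1\equiv\Lambda_2$. Hence $f_1$ and $f_2$
have the same Taylor series at the origin. \eop

\section{Recovering the source from the effort}
\label{s:7}

We can now answer the question {\bf (IP)} for our two classes of sources.

\begin{theorem}\label{t:main}
Let each of the sources $f_1,f_2$ satisfy {\bf (H1)} or {\bf (H2)}. Assume that both satisfy
{\bf (H3)}, or that both satisfy {\bf (H4)}.
\begin{itemize}
\item[(i)] If both are monostable, and $E_1=E_2$ on a set with an accumulation point in
$]\max\{c_1^*,c_2^*\},\infty[\,$, then $f_1=f_2$.
\item[(ii)] In all cases, if $E_1(c)=E_2(c)$ for every $c\geq0$, then $f_1=f_2$.
\end{itemize}
\end{theorem}

\pf {\bf 1.} In case (i), Lemma~\ref{l:P} and Proposition~\ref{p:E} give $E_1=E_2$ for
$c>\max\{c_1^*,c_2^*\}$. Since $E_j$ is continuous and vanishes exactly for $c\leq c_j^*$, it
follows that $c_1^*=c_2^*$ and $E_1=E_2$ everywhere. Under {\bf (H3)} we deduce that
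$f_1'(0)=f_2'(0)$. After a common rescaling, Theorem~\ref{t:series} gives $f_1=f_2$. Under
{\bf (H4)} we apply Proposition~\ref{p:an}, rescale, and apply Proposition~\ref{p:germ}.

\step2 In case (ii), Lemma~\ref{l:P} and (\ref{Ebi}) show that $E_j(c)/c\to1-u_j^*$ as
$c\to\infty$. Hence $u_1^*=u_2^*$. If this number is zero, (i) applies. Otherwise both sources
are bistable. For large $c$ we have $E_j^-(-c)=0$, and therefore $E_1^+(c)=E_2^+(c)$. By (i),
$f_1^+=f_2^+$.

The number $c_0=\max\{0,c_j^*\}$ is the same for $j=1,2$, being the infimum of the speeds
$c\geq0$ with $E_j(c)>0$. By (\ref{Ebi}), $E_1^-(-c)=E_2^-(-c)$ for $c\geq c_0$. Moreover
$E_j^-(-c_0)>0$. If $c_0=0$, this holds because a monostable critical speed is negative. If
$c_0=c_j^*$, it holds because the uncontrolled front crosses $u^*$ with positive slope. Thus
$E_1^-=E_2^->0$ on an interval, and (i) gives $f_1^-=f_2^-$. \eop

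\begin{remark}{\rm In the free boundary model of \cite{DL,DLou}, a monostable equation
$u_t=u_{xx}+f(u)$ holds on an interval whose endpoints, where $u=0$, move with velocity
$-\theta u_x$. When spreading occurs, its asymptotic speed $v(\theta)$ is given by a
semi-wave. In our notation it is the unique positive solution of $\theta E(-v)=v$. By
Lemma~\ref{l:P}, $v$ is continuous and strictly increasing. Part (i) of the theorem thus shows
that, within the class {\bf (H3)} or the class {\bf (H4)}, the spreading speeds for $\theta$
in any open interval determine $f$.}
\end{remark}

We conclude with the harvesting effort $\widetilde E(c)$, defined for bistable sources by
replacing $\mu(\R)$ with $\int d\mu/U$ in (\ref{Edef}). Assume that
\[
F(u)\doteq\frac{3f(u)+uf'(u)}{2\sqrt{uf(u)}}
\]
is strictly decreasing on $]u^*,1[\,$. Then, by \cite[Theorem~3.2]{BCS}, in the form given in
\cite[Section~2.3]{BT2},
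\begin{equation}\label{harv}
\widetilde E(c)=\int_{u^-(c)}^{u^+(c)}\frac{c+F(u)}u\,du\qquad\hbox{for }c>c^* .
\end{equation}
Here $u^-(c)<u^+(c)$ are the abscissas at which the curve $P=\sqrt{Uf(U)}$, $u^*\leq U<1$, is
first met by the unstable manifold of $(0,0)$ and by the stable manifold of $(1,0)$, the
latter being followed backward.

\begin{proposition}\label{p:harv}
Let $f(u)=u(1-u)(u-u^*)$ with $3/7<u^*<1/2$. There are infinitely many smooth sources
satisfying {\bf (H2)} and {\bf (H4)} whose harvesting effort agrees with that of $f$ for all
$c\geq0$.
\end{proposition}

\pf Here $c^*<0$. Write $f=ug$, so that $g''=-2$ and $0<g\leq(1-u^*)^2/4$ on $]u^*,1[\,$. On
this interval,
\[
4g^{3/2}F'=6gg'-u(g')^2-4ug~\leq~\frac gu\,(9g-4u^2)~<~0 .
\]
Add to $f$ a smooth perturbation, small in $C^2$ and supported in a fixed compact subinterval
of $]u^-(0),u^+(0)[\,$. This preserves {\bf (H2)}, {\bf (H4)}, and the inequalities $F'<0$ and
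$c^*<0$. As $c$ increases, the unstable manifold moves down and the stable manifold moves up.
Thus $u^-$ is nonincreasing and $u^+$ is nondecreasing. Consequently the perturbation does
not change $u^\pm(c)$ for $c\geq0$. Since
\[
\frac{F(u)}u=\frac d{du}\sqrt{\frac{f(u)}u}+\frac{2\sqrt{f(u)}}{u^{3/2}},
\]
the value (\ref{harv}) is unchanged for all $c\geq0$ as soon as the perturbation preserves
the single number $\int_{u^*}^1u^{-3/2}\sqrt{f(u)}\,du$. This is one linear condition on
$\sqrt f$. \eop

\end{document}
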